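\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{lemma}
\declaretheorem{corollary}
\declaretheorem[style=definition]{definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of the Order Statistics Bound\\ for Resilient Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the theorem of Zhao, Yeh and Ermon that bounds the mean of a resilient random variable by an order statistic plus an iteratively computed margin. We give a short, self-contained proof with the same margin. It uses the defining equation of the iteration once, at a well chosen index, in place of two inductions and a monotonicity argument. We also show that the theorem as printed is false for some distributions with atoms. Our proof covers every non-decreasing resilience function for which the printed theorem is true, and every resilience function when the distribution is continuous.
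\end{abstract}

\section{Introduction}

When samples are costly and a good predictor is available, it is natural to estimate a mean by estimating the average prediction error. If the errors are usually small, their order statistics lie close together, and they can serve as the ends of a confidence interval once a margin is added. \citet{zhao2020} developed this approach under the assumption of \emph{resilience}, which limits how far conditioning can move the mean. Their main result (Theorem~1 there) states that a margin computed by a fixed point iteration is valid after any number of steps.

Most of the original proof is spent on the iteration. One induction shows that the iterates increase, and a second shows that each iterate satisfies a tail estimate. The estimate must then be transferred from the last iterate to the actual probability $p$ that a sample falls far below the mean.

We avoid all three steps by starting from $p$. The iteration begins at $0$, and resilience guarantees that it ends at or above $p$. Hence two consecutive iterates enclose $p$. The tail estimate is a product of an increasing and a decreasing function of $p$. If we replace $p$ by the upper iterate in the first factor and by the lower iterate in the second, we obtain exactly the equation that defines the iteration. The remaining ingredients are two elementary inequalities, which also occur in the original proof and which we derive in one line each.

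The statement needs one correction. It cannot be proved literally as printed, because a two-point distribution violates it. We determine exactly which resilience functions make it true, and prove it for all of them with unchanged constants. They include the bounded, bounded moment and sub-Gaussian families of \citet{zhao2020}, so the applications in that paper are not affected by the counterexample.

\section{Problem Setup}

Let $Z$ be an integrable real random variable with mean $\mu$ and distribution function $F(x)=\Pr[Z\le x]$. Let $Z_{(1)}\le\dots\le Z_{(m)}$ be $m$ independent samples of $Z$ in sorted order. In the control variate application $Z=Y-\tilde Y$ with $\E[\tilde Y]$ known, so an interval for $\mu$ gives one for $\E[Y]$.

\subsection{Resilience}

We use the definition of \citet{zhao2020}, omitting the endpoints $\epsilon\in\{0,1\}$, which play no role.

\begin{definition}
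\label{def:resilience}
Let $s:(0,1)\to[0,\infty)$. The variable $Z$ is \emph{$s$-resilient from above} if
\[
\E[Z\mid Z\in B]-\mu\le s(\epsilon)
\]
whenever $\epsilon\in(0,1)$ and $B$ is a Borel set with $\Pr[Z\in B]\ge1-\epsilon$. It is \emph{$s$-resilient from below} if $-Z$ is $s$-resilient from above, and \emph{$s$-resilient} if both hold.
\end{definition}

\citet{zhao2020} assume throughout that $s$ is non-decreasing. We need this only in Proposition~\ref{prop:necessary}. To each $s$ we associate the function
\[
h(\epsilon)=s(\epsilon)\,\frac{1-\epsilon}{\epsilon}.
\]

\subsection{The Iteration}

Fix $\zeta\in(0,1)$ and integers $0\le k<m$ and $T\ge0$. Set $v_{-1}=0$, and define positive numbers $v_0,\dots,v_T$ in turn by
\begin{equation}
v_i^{\,m-k}\,\bigl(1+m(1-v_{i-1})\bigr)^k=\zeta .
\label{eq:iteration}
\end{equation}
At each step the second factor is at least $1$, so $v_i\in(0,1)$. The margin is
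\[
r=h(v_T).
\]
This is Algorithm~1 of \citet{zhao2020}. Its initial value $v_0=(\zeta/(m+1)^k)^{1/(m-k)}$ is the case $i=0$ of Eq.(\ref{eq:iteration}).

\section{Interval Estimation under Resilience}

\subsection{Concentration of Order Statistics}

We now state the main theorem. All proofs are collected in Section~\ref{sec:proofs}.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
Let $\zeta\in(0,1)$, $0\le k<m$, $T\ge0$ and $r=h(v_T)$. Assume at least one of the following:
\begin{enumerate}
\item[(a)] $h(u)<h(v_T)$ for all $u\in(v_T,1)$, as is the case when $h$ is strictly decreasing;
\item[(b)] $F$ is continuous.
\end{enumerate}
Then
\begin{align*}
\Pr[Z_{(m-k)}\le\mu-r]&\le\zeta &&\text{if $Z$ is $s$-resilient from above,}\\
\Pr[Z_{(1+k)}\ge\mu+r]&\le\zeta &&\text{if $Z$ is $s$-resilient from below.}
\end{align*}
\end{restatable}

For $s$-resilient $Z$, a union bound then shows that $Z_{(1+k)}-r<\mu<Z_{(m-k)}+r$ with probability at least $1-2\zeta$.

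The resilience functions in Lemma~1 and Corollary~1 of \citet{zhao2020} all have one of the two forms below. They therefore satisfy (a), except in the degenerate case $s\equiv0$.

\begin{restatable}{lemma}{examples}
\label{lemma:examples}
Let $b_1,b_2\ge0$, not both zero. Then $h$ is strictly decreasing in the following cases:
\begin{enumerate}
\item \textbf{Bounded support or moments:} $s(\epsilon)=b_1(1-\epsilon)^a+b_2$ with $a\in[-1,0]$.
\item \textbf{Sub-Gaussian:} $s(\epsilon)=b_1\sqrt{\log\frac1{1-\epsilon}}+b_2$.
\end{enumerate}
\end{restatable}

\subsection{Distributions with Atoms}

The printed theorem asserts the conclusions of Theorem~\ref{thm:main} for $k<m/2$, with neither (a) nor (b). To see that this fails, let $Z=-1$ with probability $9/10$ and $Z=9$ with probability $1/10$, so that $\mu=0$. The only possible conditional means are $-1$, $0$ and $9$, and the last requires an event of probability $1/10$. Thus $Z$ is $s$-resilient for
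\[
s(\epsilon)=\begin{cases}1,&\epsilon<9/10,\\ 9,&\epsilon\ge9/10.\end{cases}
\]
Take $k=0$ and $\zeta=(3/4)^m$. Then $v_T=3/4$ and $r=1/3$, but
\[
\Pr[Z_{(m)}<\mu-r]=(9/10)^m>\zeta .
\]
For $m=16$, the claimed error probability is about $0.01$ and the actual one is about $0.185$.

The gap is in the last implication of the proof of Lemma~2 of \citet{zhao2020}, which inverts $h$ as though it were strictly decreasing. The next proposition shows that no weaker condition on $s$ would do.

\begin{restatable}{proposition}{necessary}
\label{prop:necessary}
Let $s$ be non-decreasing. The bound $\Pr[Z_{(m-k)}\le\mu-r]\le\zeta$ holds for all $m$, $k<m/2$, $\zeta$, $T$ and all $Z$ that are $s$-resilient from above if and only if $h$ is strictly decreasing.
\end{restatable}

Consequently, whenever the printed theorem (which includes this one-sided assertion) is true for a given non-decreasing $s$, it is contained in case (a) of Theorem~\ref{thm:main}.

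A different repair is to allow conditioning to split atoms, as in the definition of resilience used by \citet{zhu2019}. Then no condition on $s$ or $F$ is needed, provided the error event is written with a strict inequality. This form suffices for a closed confidence interval.

\begin{restatable}{proposition}{splitting}
\label{prop:splitting}
Suppose that $\E[(Z-\mu)w(Z)]\le(1-\epsilon)s(\epsilon)$ for every $\epsilon\in(0,1)$ and every Borel function $w:\R\to[0,1]$ with $\E[w(Z)]=1-\epsilon$. Then $\Pr[Z_{(m-k)}<\mu-r]\le\zeta$.
\end{restatable}

\subsection{Extension to Random Vectors}

Given a norm on $\R^d$ with dual norm $\lVert\cdot\rVert_*$, the projection argument of \citet{zhao2020} yields their Theorem~2, subject to the same correction.

\begin{restatable}{corollary}{vectors}
\label{cor:vectors}
Let $Z$ be an integrable random vector such that $\langle u,Z\rangle$ is $s$-resilient from above whenever $\lVert u\rVert_*=1$. Order $m$ independent samples by increasing norm. If condition (a) of Theorem~\ref{thm:main} holds, then
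\[
\Pr\bigl[\lVert Z_{(m-k)}\rVert\le\lVert\E[Z]\rVert-r\bigr]\le\zeta .
\]
\end{restatable}

\subsection{Proof Comparison}

Write $p=F(\mu-r)$ and $\varphi(x)=x^{m-k}(1+m(1-x))^k$. Both proofs show that $p\le v_T$ and that the error probability is at most $\varphi(p)$. Table~\ref{table:comparison} lists what else each requires.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Step & \citet{zhao2020} & This paper\\
\midrule
The iterates increase & induction & not needed\\
Every iterate has $\varphi(v_i)\le\zeta$ & second induction & not needed\\
A bound at $v_T$ gives a bound at $p$ & needed, left implicit & not needed\\
Some $i$ has $v_{i-1}\le p\le v_i$ & not used & take the first $i$ with $p\le v_i$\\
\bottomrule
\end{tabular}
\caption{Treatment of the iteration in the two proofs.}
\label{table:comparison}
\end{table}

The third step requires an argument of its own, because $\varphi$ is not increasing on $[0,1]$ when $k\ge1$: indeed $\varphi'(1)=m-k-km<0$. One can supply it by returning to the exact binomial tail and proving that it is monotone in $p$. Our proof bounds the two factors of $\varphi$ separately, so the question does not arise.

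\section{Related Work}

The closest work is \citet{zhao2020}, which contains the only earlier proof of the theorem that we know of. The algorithm and the bound are theirs. So are the plan of combining resilience with a binomial tail, the estimate of that tail by $\varphi$, and the reduction from vectors to scalars. Our contributions are the use of two iterates enclosing $p$, the counterexample, and the exact condition on $s$.

Resilience was introduced by \citet{steinhardt2017}. In their Section~1.2 they characterize it by tail means at an exact $\epsilon$-quantile, with the factor $(1-\epsilon)/\epsilon$. Our Eq.(\ref{eq:balance}) is this standard computation, which also appears in Lemma~2 of \citet{zhao2020}. \citet[Lemma~E.5]{zhu2019} derive tail bounds from resilience defined by reweighting, and the first half of our proof of Proposition~\ref{prop:splitting} is an argument of that kind.

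Inverting a binomial tail goes back to \citet{clopper1934}. Its use for intervals based on order statistics is classical, and \citet{scheffe1945} treat such intervals for discontinuous distributions. Recent work on finite-sample inference for a mean, such as \citet{ming2026} and \citet{zhuduchi2026}, concerns other procedures for bounded or nonnegative variables. None of the cited results is assumed in our proofs.

\section{Conclusion}

The order statistics bound for resilient random variables follows from two elementary inequalities and a single use of the equation defining the iteration. The printed statement holds for exactly those non-decreasing $s$ for which $s(\epsilon)(1-\epsilon)/\epsilon$ is strictly decreasing. Restricted to continuous distributions, it holds for all $s$. The algorithm is unchanged, so our argument justifies the same intervals and does not shorten them.

\newpage
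\section{Proofs}
\label{sec:proofs}

\mainthm*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second bound is the first applied to $-Z$, so let $Z$ be $s$-resilient from above. Put $p=F(\mu-r)$.

\medskip\noindent\textbf{1) One sample: $p\le v_T$.} If $0<F(x)<1$, then $\E[Z-\mu]=0$ and resilience with $B=(x,\infty)$, $\epsilon=F(x)$ give
\begin{equation}
\mu-x\le\frac{\E[(\mu-Z)\,\I(Z\le x)]}{F(x)}=\frac{\E[(Z-\mu)\,\I(Z>x)]}{F(x)}\le h(F(x)).
\label{eq:balance}
\end{equation}
Under (a) we have $r>0$, hence $p<1$. If $p>v_T$, then $x=\mu-r$ gives $r\le h(p)<r$, which is impossible. Under (b), choose $x$ with $F(x)=v_T$. Then $\mu-r\le x$, so $p\le v_T$.

\medskip\noindent\textbf{2) All samples.} Let $i\in\{0,\dots,T\}$ be the first index with $p\le v_i$. Then $v_{i-1}\le p\le v_i$, including when $i=0$. The event $Z_{(m-k)}\le\mu-r$ says that at most $k$ samples exceed $\mu-r$. Since $\binom mj\le\binom kj m^j$ and $p^{m-j}\le p^{m-k}$ for $j\le k$, its probability is
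\[
\sum_{j=0}^k\binom mj(1-p)^jp^{m-j}
\le p^{m-k}\bigl(1+m(1-p)\bigr)^k
\le v_i^{\,m-k}\bigl(1+m(1-v_{i-1})\bigr)^k=\zeta .\qedhere
\]
\end{proof}

This completes the proof of the main theorem, which uses nothing below. Note that Step~2 applies to any Borel set $A$ with $\Pr[Z\in A]\le v_T$: the probability that at least $m-k$ samples lie in $A$ is at most $\zeta$.

\examples*
\begin{proof}[Proof of Lemma~\ref{lemma:examples}]
In the first case
\[
h(\epsilon)=\frac{b_1(1-\epsilon)^{1+a}+b_2(1-\epsilon)}{\epsilon},
\]
and the numerator is positive and non-increasing. In the second case put $t=\log\frac1{1-\epsilon}$, which is strictly increasing in $\epsilon$. Then
\[
h(\epsilon)=\bigl(b_1t^{-1/2}+b_2t^{-1}\bigr)\cdot\frac{t}{e^t-1},
\]
a product of two positive, strictly decreasing functions of $t>0$.
\end{proof}

\necessary*
\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Sufficiency is case (a) of Theorem~\ref{thm:main}. For necessity, suppose that $0<v<p<1$ and $h(v)\le h(p)$. Take any $m$, with $k=0$ and $\zeta=v^m$, so that $v_T=v$ and $r=h(v)$.

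If $r=0$, the constant $Z=0$ violates the bound. Otherwise let $Z=-r$ with probability $p$ and $Z=rp/(1-p)$ with probability $1-p$, so that $\mu=0$. The only positive conditional mean is $rp/(1-p)$. It requires an event of probability $1-p$, which is admissible in Definition~\ref{def:resilience} only when $\epsilon\ge p$. For such $\epsilon$,
\[
\frac{rp}{1-p}\le\frac{h(p)\,p}{1-p}=s(p)\le s(\epsilon).
\]
Thus $Z$ is $s$-resilient from above, while $\Pr[Z_{(m)}\le\mu-r]=p^m>\zeta$.
\end{proof}

\splitting*
\begin{proof}[Proof of Proposition~\ref{prop:splitting}]
Put $A=(-\infty,\mu-r)$, $p=\Pr[Z\in A]$ and $v=v_T$. If $p>v$, then $w(z)=1-(v/p)\,\I(z\in A)$ takes values in $[0,1]$ and has $\E[w(Z)]=1-v$. However,
\[
\E[(Z-\mu)w(Z)]=v\,\E[\mu-Z\mid Z\in A]>vr=(1-v)s(v),
\]
contrary to the hypothesis. So $p\le v_T$, and Step~2 applies to $A$.
\end{proof}

\vectors*
\begin{proof}[Proof of Corollary~\ref{cor:vectors}]
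Choose $u$ with $\lVert u\rVert_*=1$ and $\langle u,\E[Z]\rangle=\lVert\E[Z]\rVert$, and let $W=\langle u,Z\rangle$. Each sample satisfies $W\le\lVert Z\rVert$, so $W_{(m-k)}\le\lVert Z_{(m-k)}\rVert$. The event in question therefore implies $W_{(m-k)}\le\E[W]-r$, which has probability at most $\zeta$ by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
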